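\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\X}{\mathcal X}
\newcommand{\I}{\mathcal I}
\newcommand{\U}{\mathcal U}
\newcommand{\K}{\mathcal K}
\newcommand{\Lie}{\mathfrak L}
\newcommand{\PO}{\mathbf{PO}}

\begin{document}

\title{Phantom Trajectories and the Limits of SDP-Based Barrier Certificate Synthesis over Unbounded Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Limits of SDP-Based Barrier Certificate Synthesis}
\institute{}
\maketitle

\begin{abstract}
Barrier certificates are usually synthesized by semidefinite programming (SDP). For unbounded domains, Wu et al.\ gave programs that are sound and perturbed programs that are complete. We ask whether one method can be both. We consider all countable SDP hierarchies whose templates and positivity tests are semialgebraic and are fixed independently of the vector field and of the initial and unsafe sets.

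Over $\R^n$ with $n\ge4$, every such sound hierarchy fails on almost every member of an explicit family of polynomial systems, although each member is safe because a linear function has derivative at most $-1$. The failure holds at every degree and for every convex, state-independent comparison rule, including the exponential-type, vector and higher-order rules. The proof constructs a \emph{phantom trajectory}: a solution of the moment equations that is positive on squares and leads from the initial set to the unsafe set. For exponential-type certificates we find the exact threshold: a sound and complete hierarchy of this kind exists over $\R^n$ if and only if $n\le2$. In contrast, bilinear sum-of-squares constraints are sound and complete for strict polynomial barrier certificates in every dimension.

\keywords{Safety \and Barrier certificates \and Semidefinite programming \and Incompleteness \and Unbounded domains}
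\end{abstract}

\section{Introduction}

A barrier certificate proves that no trajectory of a dynamical system leads from an initial set to an unsafe set \cite{prajna04}. Much of the work on this notion looks for weaker conditions that keep the search convex. Examples are the exponential-type conditions \cite{kong13}, the general convex conditions \cite{dai17} and the vector conditions \cite{sogokon18}. Once nonnegativity is replaced by a sum-of-squares (SOS) test, the search becomes a semidefinite program (SDP). Non-convex conditions lead to bilinear matrix inequalities, which are much harder to solve \cite{wang22}.

Converse theorems show that robustly safe systems have barrier functions \cite{ratschan18,maghenem22}, but they do not say that an SDP can find them. Over a bounded domain, Putinar's theorem \cite{putinar93} supplies this step for every polynomial certificate whose inequalities are strict. Recent completeness results for SOS hierarchies \cite{xue26} and for proof calculi \cite{platzer26} also rely on boundedness.

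For unbounded domains, Wu, Feng, Gan, Wang, Xia and Zhan \cite{wu24} applied homogenization \cite{huang23} to polynomial templates and to templates of the form $B_1+\sqrt{1+\|\bs x\|^2}\,B_2$. Their constraints contain a parameter $\epsilon$, and they are proved sound for $\epsilon=0$ and complete for $\epsilon>0$. It is natural to try to close this gap with another compactification, with denominators \cite{mai22}, with richer templates, or with a more permissive convex condition. We show that no combination of these devices succeeds, as long as the templates and the positivity tests are semialgebraic and fixed in advance.

The closest negative result is due to Scheiderer \cite{scheiderer18}: outside Hilbert's cases, no single SDP describes all nonnegative polynomials of a given degree. See also \cite{fawzi21,bodirsky22}. We borrow from \cite{scheiderer18,fawzi21} the idea of writing an SDP in terms of squares of semialgebraic functions and expanding them at a generic point. However, a nonnegative polynomial that a test misses is not yet an obstruction to synthesis. A verifier needs only \emph{one} certificate, and it may change the degree, the template or the condition to get it. For instance, Ahmadi and Parrilo \cite{ahmadi11} showed that SOS can miss a Lyapunov function, and also that for homogeneous systems raising the degree repairs the failure. Our main task is to exclude all alternative certificates at once.

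\paragraph{Contributions.}
Below, a \emph{method} is a countable hierarchy of semialgebraic templates and sound SDP positivity tests. These may depend on the domain, but not on the vector field or on the initial and unsafe sets (Def.~\ref{def:method}).
\begin{enumerate}
\item We give a polynomial vector field on $\R^3$ with $\dot v_3\le-1$ whose moment equations, taken to all orders, have a solution that is positive on squares and moves from $\{v_3\le-1\}$ to $\{v_3\ge1\}$. (See Thm.~\ref{thm:phantom})
\item We deduce our main result. Over $\R^n$ with $n\ge4$, every method fails on almost every member of an explicit family of systems with linear barrier certificates. This holds whichever convex, state-independent comparison rule is used, with any number of functions and of Lie derivatives. (See Thm.~\ref{thm:main})
\item For the exponential-type conditions studied in \cite{wu24}, a complete method over $\R^n$ exists if and only if $n\le2$. We also give systems with integer coefficients on which the three sound characterizations in \cite{wu24} are infeasible at every degree. (See Thms.~\ref{thm:three} and~\ref{thm:plane}, Cor.~\ref{cor:wu})
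\item With one unknown polynomial multiplier, which makes the constraints bilinear, SOS is sound and complete for strict polynomial certificates in every dimension. This is a short consequence of Stengle's theorem. (See Thm.~\ref{thm:bilinear})
\end{enumerate}

\paragraph{Organization.}
Sect.~\ref{sec:pre} collects the algebraic tools and Sect.~\ref{sec:problem} states the problem. Sect.~\ref{sec:zoom} describes an arbitrary method near a generic point at infinity. Sect.~\ref{sec:phantom} proves the main result, Sect.~\ref{sec:threshold} determines the threshold dimension, and Sect.~\ref{sec:bilinear} treats bilinear constraints. Sect.~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

\paragraph{Basic Notations.}
We write $\R[\bs x]_d$ for the polynomials of degree at most $d$, and $\Sigma$ for the SOS polynomials, including $0$. For a vector space $W$ of functions, $\Sigma W^2$ is the set of finite sums of squares of elements of $W$. A function is \emph{semialgebraic} if its graph is. Such a function need not be continuous. We use standard facts on semialgebraic sets and functions from \cite{bcr98}.

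\paragraph{Sum-of-Squares Polynomials.}
The intersection of $\Sigma$ with a finite-dimensional space is a closed convex cone that contains no line. Leading terms of squares cannot cancel, so the leading coefficient of an SOS polynomial with respect to one variable is SOS. The Motzkin polynomial
\[
M=v_1^4v_2^2+v_1^2v_2^4-3v_1^2v_2^2+1
\]
is nonnegative, but $M+c\notin\Sigma$ for every $c\in\R$. Indeed, by the Newton polytope, the squared polynomials could involve only $1,v_1v_2,v_1^2v_2,v_1v_2^2$, and then the coefficient of $v_1^2v_2^2$ would be nonnegative.

\paragraph{Two Positivstellens\"atze.}
For $\K=\{p_1\ge0,\dots,p_l\ge0\}$ with polynomials $p_i$, the \emph{preordering} $\PO(\K)$ is the smallest set that contains $\Sigma$ and the $p_i$ and is closed under sums and products. The next two theorems are needed only for our positive results.

\begin{theorem}[Krivine--Stengle \cite{stengle74,bcr98}]\label{thm:stengle}
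If a polynomial $p$ is strictly positive on $\K$, then $\tau p\in1+\PO(\K)$ for some $\tau\in\PO(\K)$.
\end{theorem}

\begin{theorem}[Scheiderer \cite{scheiderer06}]\label{thm:surface}
Let $Z$ be a nonsingular affine surface over $\R$ with $Z(\R)$ compact. Every element of the coordinate ring $\R[Z]$ that is nonnegative on $Z(\R)$ is a sum of squares in $\R[Z]$.
\end{theorem}

\section{Problem Formulation}\label{sec:problem}

\paragraph{Safety Verification Problems.}
A \emph{system} consists of a polynomial ODE $\dot{\bs x}=\bs f(\bs x)$ on $\R^n$, a domain $\X$, an initial set $\I\subseteq\X$ and an unsafe set $\U\subseteq\X$. The three sets are basic closed semialgebraic. The system is \emph{safe} if no solution, during its interval of existence, goes from $\I$ to $\U$ within $\X$. The Lie derivative is $\Lie_{\bs f}B=\langle\nabla B,\bs f\rangle$.

\paragraph{Barrier Certificates.}
An \emph{exponential-type certificate} is a $C^1$ function $B$ such that, for some $\lambda\in\R$,
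\begin{equation}\label{eq:exp}
B\le0\text{ on }\I,\qquad B>0\text{ on }\U,\qquad \lambda B-\Lie_{\bs f}B\ge0\text{ on }\X .
\end{equation}
In \cite{wu24} the middle condition reads $B\ge\epsilon_e$ for a constant $\epsilon_e>0$. Our results hold for both versions.

Condition \eqref{eq:exp} proves safety because no function with $\dot b\le\lambda b$ can pass from $b\le0$ to $b>0$. The next definition allows any convex comparison principle in this role.

\begin{definition}[Convex rule]\label{def:rule}
A \emph{convex rule} consists of integers $k,r\ge1$ and convex sets $A_\I,A_\U,A_\X\subseteq\R^{k(r+1)}$ with the following property. There are no $T>0$ and $C^r$ curve $\bs b:[0,T]\to\R^k$ such that $(\bs b,\dot{\bs b},\dots,\bs b^{(r)})$ lies in $A_\I$ at time $0$, in $A_\U$ at time $T$, and in $A_\X$ at all times.

A \emph{certificate} for the rule is a $C^r$ map $\bs B:\R^n\to\R^k$ such that
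\[
J\bs B:=(\bs B,\Lie_{\bs f}\bs B,\dots,\Lie_{\bs f}^r\bs B)
\]
maps $\I$, $\U$ and $\X$ into $A_\I$, $A_\U$ and $A_\X$, respectively.
\end{definition}

Besides \eqref{eq:exp}, this covers the sound conditions $\dot b\le\omega(b)$ with concave $\omega$ \cite{dai17}. It covers the convex vector conditions $\dot{\bs b}\le\Lambda\bs b$, where $\Lambda$ is a constant matrix with nonnegative off-diagonal entries \cite{sogokon18}. It also covers higher-order differential inequalities with constant coefficients.

\paragraph{SDP-Based Methods.}
To solve these conditions, one restricts $\bs B$ to a template and replaces nonnegativity by membership in a set described by an SDP.

\begin{definition}[SDP-based method]\label{def:method}
A \emph{positivity test} on a semialgebraic set $\K$ is a set of functions
\[
C=\{\,\bs x\mapsto\langle\Gamma(\bs x),Z\rangle \mid Z\succeq0,\ Z\in\mathcal A\,\},
\]
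all of which are nonnegative on $\K$. Here $\Gamma$ is a symmetric matrix of semialgebraic functions on $\K$, and $\mathcal A$ is an affine space of symmetric matrices. A \emph{template} is a finite-dimensional space of $C^1$ semialgebraic functions on $\R^n$.

A \emph{level} over $\X$ is a pair $(V,C)$ of a template and a positivity test on $\X$. It \emph{accepts} a certificate $\bs B$ for a convex rule if the components of $\bs B$ lie in $V$ and $A_\X$ is defined by a family of affine inequalities $\ell\ge0$ that satisfy $\ell(J\bs B)\in C$. A \emph{method} over $\X$ is a countable family of levels.
\end{definition}

For \eqref{eq:exp}, we take the defining inequality as written, so acceptance means $B\in V$ and $\lambda B-\Lie_{\bs f}B\in C$. Soundness is part of Def.~\ref{def:method}. The conditions on $\I$ and $\U$ only have to be true, so our negative results hold however they are checked. The rule, including $\lambda$ or $\Lambda$, may be chosen freely for each system.

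\begin{example}\label{ex:wu}
Truncated quadratic modules and preorderings are positivity tests. They remain so after one introduces fixed positive denominators, semialgebraic auxiliary variables or a semialgebraic subdivision of $\X$. In particular, let $\X=\R^n$, $u=\sqrt{1+\|\bs x\|^2}$ and $\varrho=\sqrt{2u^2+u^{-2}}$, and consider the three characterizations \cite[Thms.~3, 5, 7]{wu24} with $\epsilon=0$. The first says that $\lambda B-\Lie_{\bs f}B\in\Sigma$. Evaluate the identity for $\X$ in the second at $(1,\bs x)/u$, and in the third at $(1,\bs x,u,u^{-1})/\varrho$. In all three cases, $B$ lies in the ring $\R[\bs x,u^{\pm1/2},\varrho^{\pm1/2}]$, and $\lambda B-\Lie_{\bs f}B$ is a sum of squares in this ring.
\end{example}

We call a method \emph{complete} if, for every system over $\X$ that has a polynomial exponential-type certificate, some level accepts some certificate. This is weaker than the completeness in \cite{wu24}, which requires every certificate in the template to be accepted. Our question is: \textbf{does a complete method exist over $\R^n$?}

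\section{SDP-Based Methods near a Generic Point at Infinity}\label{sec:zoom}

In this section we show that far out along a generic line, templates behave like polynomials and positivity tests behave like plain SOS. The first lemma is a form of the factorization theorem of \cite{gpt13}, as used in \cite{scheiderer18,fawzi21}.

\begin{lemma}\label{lem:factor}
For every positivity test $C$ on $\K$, there is a finite-dimensional space $W$ of semialgebraic functions on $\K$ with $C\subseteq\Sigma W^2$.
\end{lemma}

\begin{proof}
Assume $C\neq\emptyset$ and take a feasible matrix $Z_0$ of maximal rank. Its range contains the range of every feasible matrix. Restricting to this range, we may assume $Z_0\succ0$. For each $\bs x\in\K$, the problem of minimizing $\langle\Gamma(\bs x),Z\rangle$ is then strictly feasible and has a nonnegative value. By strong duality there are $Y\succeq0$ and $c\ge0$ with $\langle\Gamma(\bs x),Z\rangle=\langle Y,Z\rangle+c$ for all $Z\in\mathcal A$. By semialgebraic choice, $Y$ and $c$ can be taken to be semialgebraic functions of $\bs x$. For feasible $Z$,
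\[
\langle\Gamma(\bs x),Z\rangle=\|Z^{1/2}Y(\bs x)^{1/2}\|_F^2+c(\bs x).
\]
Let $W$ be spanned by $\sqrt c$ and the entries of $Y^{1/2}$. \qed
\end{proof}

Write points of $\R^{m+1}$ as $(\bs x,z)$. Fix $\bs a\in\R^m$ and an integer $q\ge1$. On $\{z>0\}$ we use the coordinates $\bs v=\bs x-z\bs a$ and $s=z^{-1/q}$. A function $g$ is \emph{expandable} at $(\bs a,q)$ if there are $k\in\mathbb Z$ and \emph{polynomials} $g_j\in\R[\bs v]$ with
\begin{equation}\label{eq:expand}
g(s^{-q}\bs a+\bs v,\ s^{-q})=\sum_{j\ge k}g_j(\bs v)\,s^j .
\end{equation}
Precisely, for each $R>0$ there must be $s_R>0$ such that \eqref{eq:expand} holds for $\|\bs v\|\le R$ and $0<s\le s_R$, and $\sum_jg_js^{j-k}$ converges uniformly for complex $\bs v,s$ with $\|\bs v\|\le R$ and $|s|\le s_R$.

Expansions are unique, and they can be added, multiplied and differentiated in $\bs v$ term by term. Polynomials are expandable. The first nonzero $g_j$, if there is one, is the \emph{leading coefficient} of $g$. Since leading terms of squares do not cancel,
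\begin{equation}\label{eq:lead}
\text{the leading coefficient of a sum of squares of expandable functions is SOS.}
\end{equation}

The next lemma follows from the classical Puiseux theorem with parameters. We include the argument.

\begin{lemma}\label{lem:expand}
Let $G$ be a finite-dimensional space of semialgebraic functions on $\R^{m+1}$. There are $q\ge1$ and a nonzero polynomial $\Delta$ on $\R^m$ such that every $g\in G$ is expandable at $(\bs a,q)$ whenever $\Delta(\bs a)\neq0$.
\end{lemma}

\begin{proof}
It suffices to treat one function $g$, because we can multiply the polynomials $\Delta$ and the integers $q$ obtained for a basis. Put $\gamma(\bs y,t)=g(\bs y/t,1/t)$ for $t>0$. There is a squarefree polynomial $\Pi(\bs y,t,Y)$, of degree $e\ge1$ in $Y$, with $\Pi(\bs y,t,\gamma)=0$. Choose a nonzero polynomial $\Theta(\bs y,t)$ that is divisible by the leading coefficient and by the discriminant of $\Pi$ in $Y$, and such that $\gamma$ is continuous where $\Theta\ne0$. Write $\Theta=t^i\Theta_1$ with $t\nmid\Theta_1$, and let $\Delta(\bs y)=\Theta_1(\bs y,0)$.

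Suppose $\Delta(\bs a)\ne0$. Then $\Theta_1$ has no zero on a small closed complex polydisc around $(\bs a,0)$. Over the part of this polydisc where $t\ne0$, the roots of $\Pi$ form an unramified covering with $e$ sheets. After the substitution $t=s^q$ with $q=e!$, the roots are single-valued holomorphic functions. The leading coefficient of $\Pi$ is a power of $t$ times a nonvanishing function, so the roots are $O(|s|^{-k})$ for some $k$. Hence each has the form $s^{-k}A(\bs y-\bs a,s)$ for a convergent power series $A$.

By continuity and connectedness, $\gamma(\bs y,s^q)$ equals one fixed root for all real $\bs y$ near $\bs a$ and all small $s>0$. The corresponding $A$ has real coefficients. Setting $\bs y=\bs a+s^q\bs v$ shows that the left side of \eqref{eq:expand} equals $s^{-k}A(s^q\bs v,s)$. Only finitely many terms of $A$ contribute to each power of $s$, so the coefficients are polynomials in $\bs v$. \qed
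\end{proof}

\section{Phantom Trajectories and the Failure of All Convex Rules}\label{sec:phantom}

\paragraph{The Systems.}
Let $P=v_1^2+v_2^2$ and consider the vector field on $\R^3$
\[
\bs F(\bs v)=\bigl(-2v_2^3P^2,\ \ (v_1^3+3v_1v_2^2)P^2,\ \ -1-M(v_1,v_2)\bigr).
\]
For $\bs a\in\R^3$, let $\mathcal S_{\bs a}$ be the system with domain $\R^4$ given by
\begin{equation}\label{eq:four}
\begin{gathered}
\dot{\bs x}=\bs F(\bs x-z\bs a),\qquad \dot z=0,\\
\I=\{x_3-a_3z\le-1\},\qquad \U=\{x_3-a_3z\ge1\}.
\end{gathered}
\end{equation}
The linear function $B=x_3-a_3z$ satisfies \eqref{eq:exp} with $\lambda=0$, with margin $1$ in all three inequalities. For $n>4$ we add variables with zero derivative.

The first two components of $\bs F$ play no part in this safety proof. Their purpose is to exclude other certificates. They have a rational first integral but no nonconstant polynomial one, a device used for Lyapunov functions in \cite{ahmadi18}. Write
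\[
L=\Lie_{\bs F}=H-(1+M)\partial_3,\qquad H=F_1\partial_1+F_2\partial_2 .
\]
The operator $H$ maps forms of degree $d$ to forms of degree $d+6$.

\begin{lemma}\label{lem:monotone}
The flow of $\bs F$ exists for all times. If $p\in\R[\bs v]$ satisfies $Hp\le0$ on $\R^3$, then $p\in\R[v_3]$.
\end{lemma}

\begin{proof}
Let $Q=v_1^2+2v_2^2$. Direct computation gives $HP=2v_1v_2P^3$ and $HQ=4v_1v_2P^2Q$, so $\Phi=P^2/Q$ is conserved. Away from the origin of the $(v_1,v_2)$-plane, $\Phi$ is positive and homogeneous of degree $2$, and $(F_1,F_2)\neq0$. Each level set of $\Phi$ is therefore a periodic orbit of $H$. This implies the first claim.

A monotone function on a periodic orbit is constant, so $Hp=0$. Let $b(v_1,v_2)$ be the homogeneous part of degree $e\ge1$ of the coefficient of some power of $v_3$ in $p$. Then $Hb=0$, so $b$ equals a constant $c$ on $\{\Phi=1\}$. By homogeneity, $b^2Q^e=c^2P^{2e}$. Since $P$ and $Q$ are coprime, $c=0$ and $b=0$. \qed
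\end{proof}

\begin{lemma}\label{lem:rigid}
If $A,B\in\R[\bs v]$, $B$ is nonconstant and $\deg A\le\deg B$, then $A-LB\notin\Sigma$.
\end{lemma}

\begin{proof}
Let $d=\deg B$ and write $B=\phi(v_3)+B_*$ with $B_*(0,0,v_3)=0$. Suppose that
\[
g=A-LB=A+(1+M)\partial_3B-HB_*
\]
is SOS. The first two summands have degree at most $d+5$. So the part of $g$ of degree $d+6$ is $-Hp$, where $p$ is the part of $B_*$ of degree $d$. It must be nonnegative. Lem.~\ref{lem:monotone} gives $p\in\R[v_3]$, and hence $p=0$.

Thus $\deg B_*\le d-1$, and $\phi$ has a leading term $cv_3^d$ with $c\ne0$. Every monomial of $B_*$ contains $v_1$ or $v_2$, so it has degree at most $d-2$ in $v_3$. Consequently
\[
g=\alpha v_3^d+\bigl(cd(1+M)+\ell(v_1,v_2)\bigr)v_3^{d-1}+(\text{lower powers of }v_3),
\]
where $\alpha$ is a constant and $\ell$ is affine. The total degree of $g$ is $d+5$. The leading term in $v_3$ of its top homogeneous part is $cd\,(v_1^4v_2^2+v_1^2v_2^4)\,v_3^{d-1}$. As this homogeneous part is nonnegative, $d$ is odd and $c>0$. Then $g\ge0$ forces $\alpha=0$.

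It follows that $cd(1+M)+\ell$ is the leading coefficient of $g$ in $v_3$, so it is SOS. On both coordinate axes $M=1$, so $\ell$ is bounded below on them and must be constant. Hence $M$ plus a constant is SOS, which is false. \qed
\end{proof}

\paragraph{Phantom Trajectories.}
A compactly supported probability measure carried by the flow satisfies the moment equations $\frac{d}{dt}\mu_t(p)=\mu_t(Lp)$. Moment relaxations \cite{lasserre08} keep such equations and replace measures by linear functionals that are nonnegative on squares. We call a functional on a space of polynomials \emph{positive} if it is strictly positive on all nonzero SOS polynomials in that space.

\begin{theorem}\label{thm:phantom}
Let $T>0$, and let $\nu_\I,\nu_\U$ be the uniform probability measures on any two closed balls of positive radius in $\R^3$. There are positive linear functionals $\mu_t$ on $\R[\bs v]$, $t\in[0,T]$, such that $\mu_t(1)=1$, $\mu_0=\nu_\I$, $\mu_T=\nu_\U$, and for every polynomial $p$ the function $t\mapsto\mu_t(p)$ is smooth and satisfies
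\begin{equation}\label{eq:moment}
\tfrac{d}{dt}\mu_t(p)=\mu_t(Lp).
\end{equation}
\end{theorem}

\begin{proof}
We first record two facts about finite-dimensional spaces $\mathcal E\subseteq\mathcal E'$ of polynomials with $1\in\mathcal E$. The cone $\Sigma\cap\mathcal E'$ has a compact convex base, so the positive functionals on $\mathcal E'$ form an open convex set. Moreover, every positive functional $\mu$ on $\mathcal E$ has a positive extension to $\mathcal E'$. To see this, note that $\ker\mu$ is disjoint from the base. Some functional on $\mathcal E'$ therefore vanishes on $\ker\mu$ and is strictly positive on the base. Since $\mathcal E=\ker\mu\oplus\R1$, a positive multiple of it extends $\mu$.

For $t$ near $0$, let $\nu_t$ be the image of $\nu_\I$ under the flow for time $t$. For $t$ near $T$, let $\nu_t$ be the image of $\nu_\U$ under the flow for time $t-T$. These functionals are positive and satisfy \eqref{eq:moment}. Put
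\[
\mathcal E_d=\R[\bs v]_d+L\,\R[\bs v]_d,\qquad \mathcal E_d'=\R[\bs v]_{d+1}+L\,\R[\bs v]_d .
\]
By induction on $d$, we construct a smooth family of positive functionals $\mu_t$ on $\mathcal E_d$ that satisfies \eqref{eq:moment} for $p\in\R[\bs v]_d$ and agrees with $\nu_t$ for $t$ in a neighborhood of $\{0,T\}$. The neighborhood may shrink with $d$. On $\mathcal E_0=\R$ we set $\mu_t(1)=1$.

\emph{Extension to $\mathcal E_d'$.} For $t_0\in(0,T)$, choose a positive extension of $\mu_{t_0}$. For $t$ near $t_0$, extend $\mu_t$ by using the same values on a fixed complement of $\mathcal E_d$. By openness, this is a smooth family of positive extensions near $t_0$. Near $0$ and $T$, use $\nu_t$ as the extension. Glue these families with a smooth partition of unity in which only $\nu_t$ is used near the endpoints. By convexity, the result is a positive extension.

\emph{Extension to $\mathcal E_{d+1}$.} Let $\mathcal H$ be the space of forms of degree $d+1$, so that $\mathcal E_{d+1}=\mathcal E_d'+L\mathcal H$. If $p\in\mathcal H$ is nonzero, every element of $\mathcal E_d'+Lp$ has the form $A-LB$ with $\deg A\le d+1=\deg B$. By Lem.~\ref{lem:rigid}, it is not SOS, and in particular it is not zero. Thus $L$ is injective on $\mathcal H$, and
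\[
\mathcal E_{d+1}=\mathcal E_d'\oplus L\mathcal H,\qquad \Sigma\cap\mathcal E_{d+1}=\Sigma\cap\mathcal E_d' .
\]
We may therefore \emph{define} $\mu_t(Lp)=\frac d{dt}\mu_t(p)$ for $p\in\mathcal H$, and positivity is preserved. The new functional still agrees with $\nu_t$ near the endpoints, because $\nu_t$ satisfies \eqref{eq:moment}.

Each step extends the previous one, and the spaces $\mathcal E_d$ exhaust $\R[\bs v]$. \qed
\end{proof}

We call $(\mu_t)$ a \emph{phantom trajectory}. We now transfer it to an arbitrary level.

\begin{theorem}[Incompleteness of all convex rules]\label{thm:main}
Let $n\ge4$. For every level $(V,C)$ over $\R^n$, there is a nonzero polynomial $\Delta$ on $\R^3$ with the following property. If $\Delta(\bs a)\ne0$, the level accepts no certificate for $\mathcal S_{\bs a}$, for any convex rule. Consequently, every method over $\R^n$ fails to verify $\mathcal S_{\bs a}$ for Lebesgue-almost every $\bs a$, and no method over $\R^n$ is complete.
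\end{theorem}

\begin{proof}
Setting the added variables to zero reduces the claim to $n=4$. Take $W$ from Lem.~\ref{lem:factor}, and take $q,\Delta$ from Lem.~\ref{lem:expand} applied to $V+W$. Let $\Delta(\bs a)\neq0$, and suppose that the level accepts a certificate $\bs B$ for some convex rule. The Lie derivative $\Lie_{\bs f}$ of \eqref{eq:four} acts on an expansion by applying $L$ to each coefficient. So the space $G$ spanned by $1$, $W$ and the components of $J\bs B$ consists of expandable functions.

Let $G_0\subseteq G$ be the subspace of functions with zero expansion. By Gaussian elimination, a complement of $G_0$ has a basis $g^{(1)},g^{(2)},\dots$ whose leading terms $p_i(\bs v)s^{k_i}$ are linearly independent over $\R$. As $1\in G$, some $k_i$ is zero. Put $N=2\max_ik_i\ge0$.

Fix any $T>0$. Take $\mu_t$ from Thm.~\ref{thm:phantom}, with the two balls in $\{v_3\le-1\}$ and $\{v_3\ge1\}$. For $\eta>0$ and an expandable function $g$, define
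\[
\Psi_t(g)=\int_1^2\sum_{j\le N}\mu_t(g_j)\,(\eta\theta)^j\,d\theta .
\]
The sum is finite. By Thm.~\ref{thm:phantom}, $\Psi_t$ is linear and smooth in $t$, and
\begin{equation}\label{eq:psi}
\Psi_t(1)=1,\qquad \tfrac d{dt}\Psi_t(g)=\Psi_t(\Lie_{\bs f}g).
\end{equation}
Set $e_i=\eta^{-k_i}g^{(i)}$. We establish two further properties for small $\eta$.

\emph{(i) $\Psi_t$ is nonnegative on $C$ for all $t\in[0,T]$.} Since $k_i+k_j\le N$, we have, uniformly in $t$,
\[
\lim_{\eta\to0}\Psi_t(e_ie_j)=\int_1^2\mu_t(\theta^{k_i}p_i\cdot\theta^{k_j}p_j)\,d\theta .
\]
For $\bs c\ne0$, the polynomial $\sum_ic_i\theta^{k_i}p_i\in\R[\bs v]$ is nonzero for all but finitely many $\theta$. Hence the limit matrix is positive definite. It is also continuous in $t$. So for small $\eta$, the matrix $(\Psi_t(e_ie_j))$ is positive definite for all $t\in[0,T]$. As $\Psi_t$ depends only on expansions, $\Psi_t(w^2)\ge0$ for all $w\in G$. Now use $C\subseteq\Sigma W^2$.

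\emph{(ii) On $G$, the functionals $\Psi_0$ and $\Psi_T$ are given by probability measures on $\I$ and $\U$.} Let $\rho$ be the distribution of the point with coordinates $(\bs v,s)=(\bs v,\eta\theta)$, where $\bs v$ has distribution $\nu_\I$ and $\theta$ is independent and uniform on $[1,2]$. It is supported in $\I$. For small $\eta$, all elements of $G_0$ vanish on its support. As $\eta\to0$, the function $e_i$ tends to $\theta^{k_i}p_i(\bs v)$ uniformly in $(\bs v,\theta)$. Since $\mu_0=\nu_\I$ and $k_i\le N$, it follows that $\Psi_0(e_i)-\int e_i\,d\rho\to0$. Also, the matrix $(\int e_ie_j\,d\rho)$ has a positive definite limit. The linear equations
\[
\int e_i\Bigl(1+\sum_jc_je_j\Bigr)d\rho=\Psi_0(e_i)\qquad(i=1,2,\dots)
\]
therefore have a solution $\bs c$ that tends to $0$. For small $\eta$, the density $1+\sum_jc_je_j$ is positive on the support of $\rho$. The resulting measure represents $\Psi_0$ on $G$, and it has mass $\Psi_0(1)=1$. The argument for $\Psi_T$ is the same.

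Fix a small $\eta$ and put $\bs b(t)=\Psi_t(\bs B)$, componentwise. By \eqref{eq:psi},
\[
(\bs b,\dot{\bs b},\dots,\bs b^{(r)})(t)=\Psi_t(J\bs B).
\]
For each inequality $\ell\ge0$ in the accepted description of $A_\X$, property (i) gives $\ell(\Psi_t(J\bs B))=\Psi_t(\ell(J\bs B))\ge0$. So $\Psi_t(J\bs B)\in A_\X$ for all $t$. A convex subset of a finite-dimensional space contains the mean of every bounded random vector with values in it. Hence (ii) gives $\Psi_0(J\bs B)\in A_\I$ and $\Psi_T(J\bs B)\in A_\U$. This contradicts Def.~\ref{def:rule}.

Finally, a method has countably many levels, and each set $\{\Delta=0\}$ has measure zero. \qed
\end{proof}

\begin{remark}
A fixed nonconstant polynomial $\kappa$ in place of $\lambda$ in \eqref{eq:exp} does not help either. Let $\kappa_*$ be its top homogeneous part, and suppose $\Delta(\bs a)\kappa_*(\bs a,1)\ne0$. The leading coefficient of $\kappa B-\Lie_{\bs f}B$ is then $\kappa_*(\bs a,1)$ times that of $B$. The latter is a nonzero polynomial that is nonpositive on one half-space and nonnegative on another. It takes both signs, contrary to \eqref{eq:lead}.
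\end{remark}

\begin{remark}\label{rem:scope}
The exceptional set must depend on the method, since any one valid inequality, and hence any countable set of them, can be built into the tests. For integer data, Thm.~\ref{thm:main} says that each level verifies a fraction $O(1/R)$ of the systems with $\bs a\in\{-R,\dots,R\}^3$. The theorem also applies to a procedure that inspects the system and then selects a level from a countable list. It does not apply to procedures that build the tests from the real coefficients of the system, or that fix $B$ and then search for a multiplier of $\Lie_{\bs f}B$.
\end{remark}

\section{The Threshold for Exponential-Type Certificates}\label{sec:threshold}

\paragraph{Incompleteness in Dimension Three.}
For condition \eqref{eq:exp}, one dimension can be saved. We replace the Motzkin polynomial by a linear function on a plane cubic, a known source of positive functions that are not SOS \cite{scheiderer00}. Define
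\[
E=v_2^2-v_1^3+3v_1,\qquad h=(v_2-1)(E+17),\qquad S=E^2-E-4+2v_1,
\]
and the planar vector fields
\begin{align*}
D&=2v_2\,\partial_1+(3v_1^2-3)\,\partial_2,\\
L_0&=(1-E-2v_1)(2v_1\partial_1+3v_2\partial_2)+8\,\partial_1 .
\end{align*}
Then $DE=0$. From $(2v_1\partial_1+3v_2\partial_2)E=6(E-2v_1)$ we get $L_0E=-6S$. For $\bs a\in\R^2$, let $\mathcal T_{\bs a}$ be the system with domain $\R^3$ that is given, in the coordinates $\bs v=\bs x-z\bs a$ and $z$, by
\[
\Lie_{\bs f}=L_0+z\,h\,D,\qquad \I=\{E\le-10\},\qquad \U=\{E\ge-8\}.
\]
In particular $\dot z=0$. For $n>3$ we again add variables with zero derivative.

The cubic $B=E+9$ is at most $-1$ on $\I$ and at least $1$ on $\U$, and
\[
6B-\Lie_{\bs f}B=6(E^2+2v_1+5)\ge6 .
\]
The inequality is clear for $v_1\ge-2$. For $v_1<-2$ it follows from $E\ge|v_1|(v_1^2-3)\ge|v_1|$. So $B$ is an exponential-type certificate.

\begin{theorem}\label{thm:three}
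Let $n\ge3$. For every level $(V,C)$ over $\R^n$, there is a nonzero polynomial $\Delta$ on $\R^2$ with the following property. If $\Delta(\bs a)\ne0$, the level accepts no exponential-type certificate for $\mathcal T_{\bs a}$, for any $\lambda\in\R$. Consequently, for every method and almost every $\bs a$, no level accepts such a certificate.
\end{theorem}

\begin{proof}
We first show that for $p\in\R[v_1,v_2]$,
\begin{equation}\label{eq:ovals}
hDp\le0\text{ on }\R^2\quad\Longrightarrow\quad Dp=0\text{ and }p\in\R[E].
\end{equation}
The function $E$ has a nondegenerate local minimum at $(-1,0)$, where $h\ne0$. The nearby level curves are periodic orbits of $D$ along which $p$ is monotone, hence constant. So $Dp$ vanishes on an open set, and therefore identically. Suppose $p=c'$ on such an orbit in $\{E=c\}$. The irreducible polynomial $E-c$ has infinitely many common zeros with $p-c'$, so it divides $p-c'$. The quotient is annihilated by $D$ and has smaller degree. Induction proves \eqref{eq:ovals}.

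As before, we may assume $n=3$, and we choose $W,q,\Delta$ by Lems.~\ref{lem:factor} and~\ref{lem:expand}. Let $\Delta(\bs a)\ne0$, and suppose that $B\in V$ satisfies \eqref{eq:exp} with $g=\lambda B-\Lie_{\bs f}B\in C$. Since $B>0$ on $\U$, its expansion is nonzero. Write it as $s^k\sum_{j\ge0}B_js^j$ with $B_0\ne0$. As $z=s^{-q}$, we have $g=s^{k-q}\sum_{j\ge0}g_js^j$ with
\[
g_j=-hDB_j\quad(j<q),\qquad g_q=\lambda B_0-L_0B_0-hDB_q .
\]
By \eqref{eq:lead}, the first nonzero $g_j$ is SOS. Applying \eqref{eq:ovals} successively gives $g_0=\dots=g_{q-1}=0$ and $B_0=\phi(E)$ for a nonzero polynomial $\phi$. Thus $g_q\in\Sigma$ and
\begin{equation}\label{eq:modh}
g_q\equiv\lambda\phi(E)+6\phi'(E)S\pmod h .
\end{equation}
The signs of $B$ on $\I$ and $\U$ give $\phi\le0$ on $(-\infty,-10]$ and $\phi\ge0$ on $[-8,\infty)$. In particular, $\phi$ is not constant. We now use \eqref{eq:modh} three times.

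\emph{(i) $\lambda>0$.} On the line $v_2=1$, the equation $E=2$ reads $v_1^3-3v_1+1=0$. It has simple roots in $(0,1)$ and in $(1,2)$, where $S=2v_1-2$ has opposite signs. So for every $c$ near $2$, the line contains points with $E=c$ and with either sign of $S$. Choose such a $c$ with $\phi'(c)\ne0$. Then \eqref{eq:modh} gives $\lambda\phi(c)>0$, and so $\lambda>0$.

\emph{(ii) $\phi(-17)=0$.} Modulo $E+17$, every polynomial has a unique representative $\alpha(v_1)+v_2\beta(v_1)$, and $v_2^2\equiv v_1^3-3v_1-17$. Reducing an SOS representation of $g_q$ gives
\[
\lambda\phi(-17)+6\phi'(-17)(302+2v_1)=\sum_i\alpha_i^2+(v_1^3-3v_1-17)\sum_i\beta_i^2 .
\]
The first summand on the right is zero or has even degree. The second is zero or has odd degree at least $3$. The left side has degree at most $1$, so all $\beta_i$ vanish and all $\alpha_i$ are constant. Hence $\phi'(-17)=0$ and $\lambda\phi(-17)\ge0$. Together with $\lambda>0$ and $\phi(-17)\le0$, this proves (ii).

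\emph{(iii) A contradiction.} Since $\phi\le0$ near $-17$, its zero there has even order $e\ge2$. At the point $(3,1)$ we have $E=-17$, $\partial_1E=-24$ and $S=308$. By \eqref{eq:modh}, the polynomial $g_q(v_1,1)$ has a zero of odd order $e-1$ at $v_1=3$. This contradicts $g_q\ge0$. \qed
\end{proof}

For the existing characterizations, no generic parameter is needed.

\begin{corollary}\label{cor:wu}
The systems $\mathcal T_{\bs0}$ and $\mathcal S_{\bs0}$ have integer coefficients and have polynomial exponential-type certificates. For both systems, the constraints of \cite[Thms.~3, 5, 7]{wu24} with $\epsilon=0$ are infeasible for all degrees, all $\lambda\in\R$ and all $\epsilon_e>0$.
\end{corollary}

\begin{proof}
In the proofs of Thms.~\ref{thm:main} and~\ref{thm:three}, the condition $\Delta(\bs a)\neq0$ serves only to make $V+W$ expandable. Take $\bs a=\bs0$ and $q=2$. The functions in Example~\ref{ex:wu} become
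\[
u^{\pm1/2}=s^{\mp1}\bigl(1+s^4(1+\|\bs v\|^2)\bigr)^{\pm1/4},\qquad
\varrho^{\pm1/2}=u^{\pm1/2}(2+u^{-4})^{\pm1/4}.
\]
They are expandable by the binomial series. \qed
\end{proof}

\paragraph{Completeness in Dimension Two.}
In the plane, every certificate can be captured, without strict inequalities and without the closedness at infinity assumed in \cite{wu24}. Here we provide positivity tests for $\I$ and $\U$ as well, so that for fixed $\lambda$ and $\epsilon_e$ the whole search at each level is an SDP.

\begin{theorem}\label{thm:plane}
Let $n\le2$, and let $V_1\subseteq V_2\subseteq\cdots$ be any templates. For each semialgebraic set $\K\subseteq\R^n$, there are positivity tests $C_{d,e}(\K)$, $d,e\ge1$, with the following property. For every system, every $B\in\bigcup_dV_d$, every $\lambda\in\R$ and every $\epsilon_e>0$, condition \eqref{eq:exp} holds with $B\ge\epsilon_e$ on $\U$ if and only if, for some $d,e$ with $B\in V_d$,
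\[
-B\in C_{d,e}(\I),\qquad B-\epsilon_e\in C_{d,e}(\U),\qquad \lambda B-\Lie_{\bs f}B\in C_{d,e}(\X).
\]
\end{theorem}

\begin{proof}
Let $G_d$ be spanned by $1$, $V_d$ and the functions $p\,\partial_iB$ with $p\in\R[\bs x]_d$ and $B\in V_d$. The three functions in the statement lie in $G_d$ for large $d$. So it suffices to write the set of elements of $G_d$ that are nonnegative on $\K$ as an increasing union of positivity tests.

Let $\bs g$ be the vector of a basis of $G_d$, and let $Y$ be the closure of the image of $\K$ under $\bs g/\sqrt{1+\|\bs g\|^2}$. The set $Y$ is compact and semialgebraic, of dimension at most $2$. A function $\langle\bs c,\bs g\rangle$ is nonnegative on $\K$ if and only if the linear form $\langle\bs c,\cdot\rangle$ is nonnegative on $Y$.

We claim that $Y=\bigcup_j\pi_j(Z_j(\R))$ for finitely many polynomial maps $\pi_j$ and nonsingular affine surfaces $Z_j$ with compact real locus. By the finiteness theorem \cite{bcr98}, $Y$ is a finite union of sets $\{p_1\ge0,\dots,p_l\ge0\}$. Each is the projection of the compact algebraic set $\{w_1^2=p_1,\dots,w_l^2=p_l\}$, of dimension at most $2$. Let $Z$ be an irreducible component of the Zariski closure of such a set. By resolution of singularities \cite{hironaka64}, there is a projective birational morphism $\tilde Z\to Z$ with $\tilde Z$ nonsingular. The set $\tilde Z(\R)$ is compact by properness. Its image covers $Z(\R)$ except for points in a compact algebraic set of smaller dimension, which we treat by induction. Write $\tilde Z$ as a projective variety minus the common zeros of forms $F_i$ of equal positive degree. Removing the hypersurface $\sum_iF_i^2=0$ leaves an affine open subset of $\tilde Z$ with the same real points. Finally, pieces of dimension less than $2$ are multiplied by circles. This proves the claim.

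Let $C_{d,e}(\K)$ consist of the functions $\langle\bs c,\bs g\rangle$ such that, for every $j$, the polynomial $\langle\bs c,\pi_j\rangle$ equals in $\R[Z_j]$ a sum of squares of polynomials of degree at most $e$. Use Gram matrices, and write each $c_i$ as a difference of two nonnegative diagonal entries. This shows that $C_{d,e}(\K)$ is a positivity test. By Thm.~\ref{thm:surface}, the union over $e$ contains every nonnegative element of $G_d$. \qed
\end{proof}

Taking $V_d=\R[\bs x]_d$ and using Thm.~\ref{thm:three}, we conclude that \emph{a method over $\R^n$ that is complete using only exponential-type certificates exists if and only if $n\le2$.}

\section{A Complete Characterization without Convexity}\label{sec:bilinear}

A polynomial $B$ is a \emph{strict barrier certificate} if $B<0$ on $\I$, $B>0$ on $\U$, and $\Lie_{\bs f}B<0$ on $\X\cap\{B=0\}$. This is the strict form of the non-convex condition in \cite{prajna04}. It implies safety, and all systems $\mathcal S_{\bs a}$ and $\mathcal T_{\bs a}$ have such a certificate. The denominators in Thm.~\ref{thm:stengle} can be absorbed into $B$ if a multiplier is searched for together with $B$.

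\begin{theorem}\label{thm:bilinear}
A system in any dimension, with bounded or unbounded sets, has a strict polynomial barrier certificate if and only if there are polynomials $B$ and $\kappa$ with
\begin{equation}\label{eq:bmi}
-B-1\in\PO(\I),\qquad B-1\in\PO(\U),\qquad \kappa B-\Lie_{\bs f}B-\tfrac12\in\PO(\X).
\end{equation}
\end{theorem}

\begin{proof}
Any $B$ that satisfies \eqref{eq:bmi} is a strict certificate. For the converse, we first show that if $p>0$ on $\K$, then $\sigma p\in1+\PO(\K)$ for some $\sigma\in1+\Sigma$. Multiplying the identity of Thm.~\ref{thm:stengle} by $1+p^2$ gives $\tau p=1+p^2+\tau'$ with $\tau,\tau'\in\PO(\K)$. For $\sigma=1+(1+\tau)^2$,
\[
\sigma p=1+(1+p)^2+p^2+2\tau'+\tau(\tau p)\in1+\PO(\K).
\]
Let $B_0$ be a strict certificate. Apply this fact to $-B_0$ on $\I$, to $B_0$ on $\U$, and to $-\Lie_{\bs f}B_0$ on $\X\cap\{B_0=0\}$. The product $\sigma\in1+\Sigma$ of the three multipliers works in all three cases. So $B=\sigma B_0$ satisfies the first two constraints, and
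\[
-\Lie_{\bs f}B=-\sigma\Lie_{\bs f}B_0-B_0\Lie_{\bs f}\sigma=1+\tau+\omega B_0
\]
for some $\tau\in\PO(\X)$ and some polynomial $\omega$. With $\kappa=\omega^2B_0$,
\[
\kappa B-\Lie_{\bs f}B-\tfrac12=\bigl(\omega B_0+\tfrac12\bigr)^2+\tfrac14+(\sigma-1)\omega^2B_0^2+\tau ,
\]
which lies in $\PO(\X)$. \qed
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We studied SDP hierarchies whose semialgebraic templates and positivity tests are fixed independently of the vector field and of the initial and unsafe sets. Within this class, the gap between soundness and completeness in \cite{wu24} can be closed in dimension at most two and cannot be closed over $\R^n$ for $n\ge3$. From dimension four on, no other convex rule closes it either, because a phantom trajectory satisfies every inequality that a level can certify. For strict polynomial certificates, bilinear constraints restore completeness.

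Two questions remain. We do not know whether vector or higher-order rules give a complete method over $\R^3$. We also do not know whether the negative results persist when non-polynomial templates are allowed to depend on the initial and unsafe sets.

\end{document}
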